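# On the Smallest Singular Value of Non-Centered Designs with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_N\in\mathbb R^{N\times d}$ have rows $x_i=\mu_i+w_i$, where the $\mu_i$ are arbitrary fixed vectors and the $w_i$ are noise. How small can $\sigma_{\min}(X_N)$ be? For Gaussian noise and $N\ge2d$, Tu proved a lower bound that does not depend on the $\mu_i$. We obtain the optimal order of the lower tail for every $N>d$, assuming only that the noise coordinates are independent with densities bounded by $K$: the probability that $\sigma_{\min}(X_N)\le\varepsilon(\sqrt N-\sqrt{d-1})$ is at most $(CK\varepsilon)^{N-d+1}$. The coordinates need not have any moments or a common law, and there is no additive error term. The statement is false for $N=d$. For i.i.d. coordinates of unit variance we also find the best leading constant: as $N-d\to\infty$, with high probability $\sigma_{\min}(X_N)\ge(1-o(1))(\sqrt N-\sqrt d)$, uniformly in the $\mu_i$.

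## 1 Introduction

We study the design matrix $X_N\in\mathbb R^{N\times d}$ with rows
$$x_i=\mu_i+w_i,\qquad i=1,\dots,N,\tag{1.1}$$
where the $\mu_i\in\mathbb R^d$ are non-random and the $Nd$ coordinates of the $w_i$ are independent. We seek lower bounds on $\sigma_{\min}(X_N)=\inf_{\|v\|=1}\|X_Nv\|$ that hold for all choices of the $\mu_i$.

Our starting point is the main theorem of Tu [20]. If $w_i\sim\mathcal N(0,\mathrm{Id})$ and $N\ge 2d$, it gives
$$\mathbb E\sigma_{\min}(X_N)\ge\sqrt{N-d}-\sqrt d-1,\tag{1.2}$$
together with a Gaussian deviation bound. For Gaussian noise more is known. An argument of Perlman and Olkin [12], recalled in Section 3.1, shows that the centered design is the worst case, so that for $N\ge d$ and $u>0$,
$$\mathbb P\{\sigma_{\min}(X_N)\le\sqrt N-\sqrt d-u\}\le e^{-u^2/2}.\tag{1.3}$$
Square shifted Gaussian matrices are treated in [9, 16]. All of these arguments use the rotation invariance of the noise.

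For centered i.i.d. sub-Gaussian entries of unit variance, Rudelson and Vershynin [13] proved
$$\mathbb P\{\sigma_{\min}(X_N)\le\varepsilon(\sqrt N-\sqrt{d-1})\}\le(C\varepsilon)^{N-d+1}+e^{-cN}.\tag{1.4}$$
There are extensions to heavy-tailed and inhomogeneous entries by Livshyts [11] and by Dabagia and Fernandez [4], and to deformed matrices by Yang [23]. They require control of a norm of the matrix, which restricts the $\mu_i$.

The closest results for unrestricted $\mu_i$ are due to Tikhomirov. In [18] he obtains $\sigma_{\min}\ge c\sqrt N$ with probability $1-e^{-cN}$ for anti-concentrated i.i.d. noise without moments, provided $N/d$ stays bounded away from one. In [19] he treats square matrices, assuming that the three-dimensional marginal densities of the rows decay at a high polynomial rate. When the entries are only known to have densities bounded by $K$, the best estimate we are aware of is
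$$\mathbb P\{\sigma_{\min}(X_N)\le t\}\le d\,\big(CKt\sqrt{d/m}\big)^m,\qquad m:=N-d+1;$$
see [22, Lemma 3.2]. Its scale falls short of that in (1.4) by a factor of order $\sqrt{\min(m,d)}$.

Section 2 closes this gap for every $N>d$. Section 3 identifies the leading constant for i.i.d. noise and shows that square designs must be excluded. We do not consider history-dependent $\mu_i$, for which uniform bounds are impossible [20, Theorem 3.1].

## 2 Non-Centered Designs with Bounded Densities

Our main result is as follows. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Theorem 2.1.** *Let $N>d$, and suppose that each noise coordinate in (1.1) has a density bounded by $K$. Then, for all $\mu_1,\dots,\mu_N$,*
$$\mathbb E\sigma_{\min}(X_N)\ge\frac cK\big(\sqrt N-\sqrt{d-1}\big),\tag{2.1}$$
*and for every $\varepsilon>0$,*
$$\mathbb P\big\{\sigma_{\min}(X_N)\le\varepsilon(\sqrt N-\sqrt{d-1})\big\}\le(CK\varepsilon)^{N-d+1}.\tag{2.2}$$

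The bound (2.2) is optimal up to the value of $C$. For a standard Gaussian matrix, the density bounds of [3] show that its left side is at least $(c\varepsilon)^{N-d+1}$ for all small $\varepsilon$.

The usual covering arguments are unavailable, since neither the mean nor the noise has a controlled norm. Instead, we count approximate null vectors that are determined by $d-1$ of the rows. If $\sigma_{\min}$ is small, then after a slight perturbation a weighted count of these vectors is not small. On the other hand, each such vector is independent of the remaining $m$ rows, which lets us bound the expected count. The difficulty is that the weights also depend on those rows. We separate the two effects using the additive structure of the level sets of a characteristic function.

### 2.1 Proof of Theorem 2.1 when $N\ge d+2$

Call a random vector or matrix *regular* if its entries are independent with densities bounded by one. After rescaling, $X:=X_N$ is regular. We rely on the following result.

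**Theorem 2.2** (Rudelson and Vershynin [14]). *If $y$ is regular and $P$ is an orthogonal projection of rank $k$, then $Py$ has density at most $C^k$ on the range of $P$. In particular, $\mathbb P\{\|Py\|\le u\sqrt k\}\le(C_0u)^k$ for all $u>0$, with $C_0$ universal.*

This settles $d=1$, so let $d\ge2$. Since (2.1) follows from (2.2), we prove only the latter, and we may assume $\varepsilon\le1$. Set
$$\alpha=\sqrt{m/N},\qquad\lambda=m\alpha^2,\qquad\rho=\varepsilon\alpha,\qquad t=\rho\sqrt m.$$
As $\sqrt N-\sqrt{d-1}\le m/\sqrt N$, it suffices to show that $\mathbb P\{\sigma_{\min}(X)\le t\}\le(C\varepsilon)^m$.

For a matrix $Z$, let $Z_J$ be the submatrix with rows in $J$, let $Z^+$ be the pseudoinverse, and put
$$Q(Z)=\lambda(ZZ^{\mathsf T}+\lambda)^{-1},\qquad T(Z)=\lambda\operatorname{tr}(Z^{\mathsf T}Z+\lambda)^{-1}.$$
Then $\operatorname{tr}Q(Z)-T(Z)$ is the number of rows minus the number of columns. By interlacing, deleting a row increases $T$ by at most one. Let $y_j$ be the $j$-th column of $X$, and let $X^{(j)}$ be $X$ without that column. Schur complements give, for any value of $\lambda>0$,
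$$[(X^{\mathsf T}X+\lambda)^{-1}]_{jj}=\big(\lambda+y_j^{\mathsf T}Q(X^{(j)})y_j\big)^{-1},\tag{2.3}$$
$$(Q(Z)_{JJ})^{-1}=\mathrm{Id}+Z_J(Z_{J^c}^{\mathsf T}Z_{J^c}+\lambda)^{-1}Z_J^{\mathsf T}.\tag{2.4}$$
All square submatrices of a regular matrix are almost surely invertible, and we use this without comment.

#### Step 1: Estimates from the columns

**Lemma 2.3.** *Let $y$ be regular, $p\ge1$ an integer, and $0\preceq Q\preceq\mathrm{Id}$ with $\operatorname{tr}Q\ge3p$. Then $\mathbb E(y^{\mathsf T}Qy)^{-p}\le(C/\operatorname{tr}Q)^p$.*

*Proof.* Let $k=3p$. For a projection $P$ of rank $k$, integrating the bound in Theorem 2.2 gives $\mathbb E\|Py\|^{-2p}\le3(C_0^2/k)^p$. The matrix $kQ/\operatorname{tr}Q$ has trace $k$ and spectrum in $[0,1]$, so it is a convex combination of such projections. Apply Jensen's inequality. ∎

**Lemma 2.4.** *Let $X$ be regular and $m\ge3$. Then $\mathbb E\,T(X)^{2m}\le(Cm)^{2m}$. Moreover, with probability at least $1-(C\varepsilon)^m$:*

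*(a) $\rho^2\operatorname{tr}(X^{\mathsf T}X)^{-1}\le10^{-3}$;*

*(b) every unit vector $v$ with $\|Xv\|\le t$ satisfies $\sum_jv_j^2\mathbf 1\{|v_j|>\alpha\}\le10^{-3}$.*

*Proof.* Write $T=T(X)$ and $Q_j=Q(X^{(j)})$. Since $T\le\operatorname{tr}Q(X)\le\operatorname{tr}Q_j$, (2.3) gives
$$T^2\mathbf 1\{T\ge3m\}\le\lambda\sum_j\frac{\operatorname{tr}Q_j}{y_j^{\mathsf T}Q_jy_j}\mathbf 1\{\operatorname{tr}Q_j\ge3m\}.$$
As $Q_j$ is independent of $y_j$, Lemma 2.3 bounds the $L^m$ norm of the right side by $C\lambda d\le Cm^2$. This proves the moment bound.

Let $\ell_j$ be the distance from $y_j$ to the span of the other columns. Then $\mathbb P\{\ell_j\le u\sqrt m\}\le(C_0u)^m$. Since $m\ge3$, integration by parts yields
$$\mathbb E\,\ell_j^{-2}\mathbf 1\{\ell_j\le u\sqrt m\}\le\frac{3(C_0u)^m}{u^2m}.$$
Take $u=100\varepsilon$ and $\Sigma=\sum_j\ell_j^{-2}\mathbf 1\{\ell_j\le u\sqrt m\}$. By Markov's inequality, $t^2\Sigma\le10^{-4}$ outside an event of probability $3m(C_0u)^m\le(C\varepsilon)^m$.

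Suppose that $t^2\Sigma\le10^{-4}$. The negative second moment identity [17] gives
$$\rho^2\operatorname{tr}(X^{\mathsf T}X)^{-1}=\rho^2\sum_j\ell_j^{-2}\le t^2\Sigma+\frac{\rho^2N}{u^2m}\le2\cdot10^{-4}.$$
For $v$ as in (b) we have $|v_j|\ell_j\le t$. Hence $|v_j|>\alpha$ forces $\ell_j\le\varepsilon\sqrt m$, and the sum in (b) is at most $t^2\Sigma$. ∎

#### Step 2: An inequality for one row

The next lemma combines the level set method of Halász [8] with an idea of Ruzsa [15], who bounds sumsets on the line by wrapping them around a circle. We use Kneser's inequality [10]: nonempty compact subsets $A,B$ of a circle of length $z$ satisfy $|A+B|\ge\min(|A|+|B|,z)$.

**Lemma 2.5.** *Let $\xi$ have density $f\le1$, and let $\hat f(\zeta)=\mathbb Ee^{\mathrm i\zeta\xi}$. For $p\ge2$ and $r\ge0$,*
$$\int_{|\zeta|\ge r}|\hat f(\zeta)|^p\,d\zeta\le C\big(p^{-1}+p^{-1/2}e^{-cpr^2}\big).$$

*Proof.* With $\xi'$ an independent copy of $\xi$, the function
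$$\Delta(\zeta):=(1-|\hat f(\zeta)|^2)^{1/2}=2^{-1/2}\|e^{\mathrm i\zeta(\xi-\xi')}-1\|_{L^2}$$
is even, continuous and subadditive. For $h<1$ the set $A_h=\{\Delta\le h\}$ is compact, by the Riemann–Lebesgue lemma. Plancherel's identity gives $\int|\hat f|^2\le2\pi$, so $|A_{1/2}|\le9$.

Let $0<h\le1/4$, $z=\max A_h>0$, and $n=\lfloor1/(4h)\rfloor\ge1/(8h)$. The image of $A_h$ in $\mathbb R/z\mathbb Z$ has measure at least $|A_h|/2$. The image of the $n$-fold sumset $A_h+\dots+A_h$ therefore has measure at least $\min(n|A_h|/2,z)$. By subadditivity, $A_{1/2}$ contains the translates of this sumset by $0,z,\dots,nz$. It thus contains at least $n$ points over each point of that image, and
$$9\ge n\min(n|A_h|/2,\,z).$$
So either $|A_h|\le Ch^2$ or $z\le72h$. In both cases,
$$|A_h\cap\{|\zeta|\ge r\}|\le Ch^2+Ch\,\mathbf 1\{h\ge r/72\}.$$

Since $|\hat f|^p\le e^{-p\Delta^2/2}=\int_\Delta^\infty phe^{-ph^2/2}\,dh$, the contribution of $A_{1/4}$ to the integral is at most
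$$C\int_0^\infty phe^{-ph^2/2}\big(h^2+h\mathbf 1\{h\ge r/72\}\big)dh\le C\big(p^{-1}+p^{-1/2}e^{-cpr^2}\big).$$
Outside $A_{1/4}$ we have $|\hat f|^p\le(15/16)^{(p-2)/2}|\hat f|^2$, which contributes at most $C/p$. ∎

Call a unit vector $v$ *flat* if $\sum_jv_j^2\mathbf 1\{|v_j|\le2\alpha\}\ge1/2$.

**Lemma 2.6.** *Let $x\in\mathbb R^d$ be regular and $v$ flat. Let $A\succeq0$, let $S>0$ satisfy $S^2\ge\operatorname{tr}A$, and put $\psi(x)=(1+x^{\mathsf T}Ax)^{-2}$. For every $h>0$,*
$$\mathbb E\big[\psi(x)\mathbf 1\{|\langle x,v\rangle|\le h\}\big]\le Ch\big(S\,\mathbb E\psi(x)+\alpha+\min(1,S^{-2})\big).$$

*Proof.* The claim is trivial if $hS\ge1$, and follows from Theorem 2.2 if $S\le1$ or $\alpha\ge1/4$. Assume that none of these holds.

Let $F=\{j:0<|v_j|\le2\alpha\}$, and let $v_F$ be $v$ with its other coordinates set to zero. Put $b=v_F/\|v_F\|^2$, $y=\langle x,v\rangle$, $\Pi x=x-yb$ and $\phi(x)=\psi(\Pi x)$. Since $b^{\mathsf T}Ab\le2S^2$, the triangle inequality gives
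$$\max(\psi/\phi,\ \phi/\psi)\le16(1+S^2y^2)^2.\tag{2.5}$$

Let $\theta=\sqrt{2\Gamma}\,\Pi^{\mathsf T}A^{1/2}g$, where $g$ is standard Gaussian and $\Gamma$ is an independent $\mathrm{Gamma}(2,1)$ variable. Then $\phi(x)=\mathbb E_\theta e^{\mathrm i\langle\theta,x\rangle}$ and $\mathbb E\|\theta\|^5\le CS^5$. Also $\theta\perp v_F$, because $\Pi b=0$. If $f_j$ is the density of the $j$-th coordinate of $x$, then
$$H(s):=\mathbb E[\phi(x)e^{\mathrm isy}]=\mathbb E_\theta\prod_j\hat f_j(\theta_j+sv_j).$$
We claim that
$$\int_{|s|\ge S}|H(s)|\,ds\le C(\alpha+S^{-2}).\tag{2.6}$$

Fix $\theta$, and put $\kappa=1+\|\theta\|/S$ and $\tau=1/(16\kappa^2)$. For $|s|\ge S$ let $\zeta=\theta+sv$ and $E=\{j\in F:|\zeta_j|\ge|sv_j|/2\}$. We have $\langle\zeta,v_F\rangle=s\|v_F\|^2$, and the indices in $F\setminus E$ contribute at most half of this in absolute value. So $\|\zeta\|\|v_E\|\ge|s|/4$. As $\|\zeta\|\le\kappa|s|$, we get $\|v_E\|^2\ge\tau$. The AM–GM inequality with weights $v_j^2/\|v_E\|^2$, $j\in E$, now gives
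$$\prod_j|\hat f_j(\zeta_j)|\le\frac1\tau\sum_{j\in F}v_j^2\,|\hat f_j(\zeta_j)|^{\tau/v_j^2}\,\mathbf 1\{|\zeta_j|\ge S|v_j|/2\}.$$
If $\tau\ge8\alpha^2$, all exponents are at least two. Changing variables from $s$ to $\zeta_j$ and using Lemma 2.5,
$$\int_{|s|\ge S}\prod_j|\hat f_j(\zeta_j)|\,ds\le C\big(\alpha\tau^{-2}+\tau^{-3/2}e^{-c\tau S^2}\big)\le C\kappa^5(\alpha+S^{-2}).$$
If $\tau<8\alpha^2$, apply AM–GM over all of $F$ instead. The product is then at most $2\sum_{j\in F}v_j^2|\hat f_j(\zeta_j)|^{1/(2v_j^2)}$, and the exponents are at least two because $\alpha<1/4$. Lemma 2.5 with $r=0$ bounds the integral by a constant, which in this case is at most $C\kappa\alpha$. Averaging over $\theta$ proves (2.6).

In particular $H$ is integrable, so the measure $B\mapsto\mathbb E[\phi(x)\mathbf 1\{y\in B\}]$ has a continuous density $q$. Fix a Schwartz function $\chi$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Fourier inversion and (2.6) give
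$$q(u)\le S\,\mathbb E\big[\phi(x)|\chi(S(u-y))|\big]+C(\alpha+S^{-2}).$$
For $|u|\le h\le1/S$ we have $|\chi(S(u-y))|\le C(1+S^2y^2)^{-2}$, so by (2.5) the first term is at most $CS\,\mathbb E\psi$. Finally, (2.5) also gives $\mathbb E[\psi\mathbf 1\{|y|\le h\}]\le64\int_{-h}^hq$. ∎

#### Step 3: The expected count

For $I\subset[N]$ with $|I|=m$, let $v_I$ be the unit null vector of $X_{I^c}$, which is unique up to sign. Let $R_I=(X_{I^c}^{\mathsf T}X_{I^c}+\lambda)^{-1}$ and $\mathcal D=\{1,\frac12,\frac14,\dots\}$. For $a\in\mathcal D^I$ and $J\subset I$ define
$$\Phi_{I,J}(a)=\det\Big(\mathrm{Id}+\sum_{i\in J}a_i^2R_I^{1/2}x_ix_i^{\mathsf T}R_I^{1/2}\Big)=\det\big(\mathrm{Id}+DX_JR_IX_J^{\mathsf T}D\big),$$
where $D=\operatorname{diag}(a_i)_{i\in J}$. The weighted count is
$$\mathcal W(X)=\sum_{|I|=m}\ \sum_{a\in\mathcal D^I}\frac{\mathbf 1\{v_I\text{ is flat}\}}{\Phi_{I,I}(a)^2}\prod_{i\in I}a_i^2\,\mathbf 1\{|\langle x_i,v_I\rangle|\le\rho/a_i\}.$$

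**Lemma 2.7.** *If $X$ is regular and $m\ge3$, then $\mathbb E\mathcal W(X)\le(C\varepsilon)^m$.*

*Proof.* Fix $I$ and $a$, condition on $X_{I^c}$, and suppose that $v_I$ is flat. Put $\kappa_I^2=1+T(X_{I^c})/m$, so that $\operatorname{tr}R_I\le\kappa_I^2/\alpha^2$. For $i\in J$ we can write
$$\Phi_{I,J}=\Phi_{I,J\setminus\{i\}}\,(1+x_i^{\mathsf T}Ax_i),$$
where $0\preceq A\preceq a_i^2R_I$ does not depend on $x_i$. Lemma 2.6 with $S=\kappa_Ia_i/\alpha$ and $h=\rho/a_i$ gives
$$a_i^2\,\mathbb E_{x_i}\big[\Phi_{I,J}^{-2}\mathbf 1\{|\langle x_i,v_I\rangle|\le\rho/a_i\}\big]\le C\varepsilon\big(\kappa_Ia_i^2\,\mathbb E_{x_i}\Phi_{I,J}^{-2}+\beta(a_i)\Phi_{I,J\setminus\{i\}}^{-2}\big).$$
Here $\beta(a)=\alpha^2a+\alpha\min(a,\alpha^2/a)$, so $\sum_{a\in\mathcal D}\beta(a)\le6\alpha^2$. Apply this inequality to the rows in $I$ one at a time, and then average over $X_{I^c}$. The term $(I,a)$ of $\mathcal W$ has expectation at most
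$$(C\varepsilon)^m\sum_{J\subset I}\ \prod_{i\in I\setminus J}\beta(a_i)\cdot\mathbb E\Big[\kappa_I^{|J|}\,\Phi_{I,J}(a)^{-2}\prod_{i\in J}a_i^2\Big].\tag{2.7}$$

We next sum over $a$. Let $L=I\setminus J$ and $Q^L=Q(X_{L^c})$. By (2.4), $(Q^L_{JJ})^{-1}=\mathrm{Id}+X_JR_IX_J^{\mathsf T}$. As $D\preceq\mathrm{Id}$,
$$2^{|J|}\Phi_{I,J}(a)\ge\det\big(\mathrm{Id}+D(Q^L_{JJ})^{-1}D\big)\ge\prod_{i\in J}(1+a_i^2/Q^L_{ii}).$$
For the second inequality, expand in principal minors and use $\det((Q^{-1})_{BB})\ge1/\det Q_{BB}\ge\prod_{i\in B}Q_{ii}^{-1}$, which holds for all $Q\succ0$. Since $\sum_{a\in\mathcal D}a^2(1+a^2/q)^{-2}\le3q$ for $q>0$, summing (2.7) gives
$$\mathbb E\mathcal W\le(C\varepsilon)^m\sum_{|L|\le m}\alpha^{2|L|}\ \mathbb E\sum_{\substack{J\subset L^c\\|J|=m-|L|}}\kappa_{L\cup J}^{m}\prod_{i\in J}Q^L_{ii}.$$

Let $\Theta=2+T(X)/m$. The properties of $T$ noted above give $\kappa_I\le\Theta$ and $\operatorname{tr}Q^L\le m+T(X)\le m\Theta$. The innermost sum is therefore at most
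$$\Theta^m\frac{(m\Theta)^{m-|L|}}{(m-|L|)!}\le e^m\Theta^{2m}.$$
To finish, note that $\sum_L\alpha^{2|L|}\le(1+\alpha^2)^N\le e^m$, and that $\mathbb E\Theta^{2m}\le C^m$ by Lemma 2.4. ∎

#### Step 4: A small singular value forces a large count

Let $G$ be a standard Gaussian matrix independent of $X$. Then $\widetilde X=X+\rho G$ is again regular. Choose, measurably in $X$, a unit vector $v$ with $\|Xv\|=\sigma_{\min}(X)$ and a $d\times(d-1)$ matrix $V$ whose columns are an orthonormal basis of $v^\perp$. Put $Z=\widetilde XV$, and let $\mathcal F$ be the $\sigma$-field generated by $X$ and $GV$. Let $\mathcal E\in\mathcal F$ be the event that
$$\|Xv\|\le t,\qquad\sum_jv_j^2\mathbf 1\{|v_j|>\alpha\}\le10^{-3},\qquad\rho^2\|Z^+\|_F^2\le10^{-3}.$$
Interlacing gives $\|Z^+\|_F^2\le\operatorname{tr}(\widetilde X^{\mathsf T}\widetilde X)^{-1}$. So Lemma 2.4, applied to both $X$ and $\widetilde X$, yields
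$$\mathbb P\{\sigma_{\min}(X)\le t\}\le\mathbb P(\mathcal E)+2(C\varepsilon)^m.$$
We will show that
$$\mathbb E[\mathcal W(\widetilde X)\mid\mathcal F]\ge c^m\quad\text{on }\mathcal E.\tag{2.8}$$
Lemma 2.7 then gives $\mathbb P(\mathcal E)\le(C\varepsilon)^m$, as required. From now on we condition on $\mathcal F$ and assume $\mathcal E$. The symbols $v_I,R_I,\Phi_{I,I}$ refer to $\widetilde X$.

*Choosing the rows.* Let the columns of $U\in\mathbb R^{N\times m}$ be an orthonormal basis of $\ker Z^{\mathsf T}$, and let $u_i$ be the rows of $U$. By the Cauchy–Binet formula, $\pi(I)=(\det U_I)^2$ is a probability distribution on $m$-element sets, with $\pi\{I:i\in I\}=\|u_i\|^2$. This is volume sampling [5]. For $u_i\ne0$, choose $a_i\in\mathcal D$ with $\|u_i\|\le a_i<2\|u_i\|$. Call $I$ *good* if $\pi(I)>0$ and
$$\pi(I)\ge(16e)^{-m}\prod_{i\in I}a_i^2,\qquad\sum_{i\in I}\frac{\rho^2\|Z^+e_i\|^2}{a_i^2}\le4\cdot10^{-3}.\tag{2.9}$$
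Since $\sum_I\prod_{i\in I}a_i^2\le(4m)^m/m!\le(4e)^m$, the first condition fails with $\pi$-probability at most $1/4$. So does the second, by Markov's inequality. Hadamard's inequality then gives
$$\sum_{I\text{ good}}\prod_{i\in I}a_i^2\ge\sum_{I\text{ good}}\pi(I)\ge\frac12.\tag{2.10}$$

*An event of probability at least $c^m$.* Fix a good $I$. The vector $\xi=\widetilde Xv$ has conditional law $\mathcal N(Xv,\rho^2\mathrm{Id})$. Let $z\in\mathbb R^N$ be the vector supported on $I$ with $U^{\mathsf T}z=U^{\mathsf T}\xi$. Let $\mathcal B_I$ be the event that
$$|z_i|\le\rho/a_i\ \ (i\in I),\qquad\|Z^+z\|\le\tfrac1{10},\qquad\|Z^+\xi\|\le\tfrac1{10}.$$
This is a symmetric set of $\xi$, and $\|Xv\|^2\le m\rho^2$. Averaging the Gaussian density over $\pm\xi$ shows that its probability is at least $e^{-m/2}$ times its probability under $\mathcal N(0,\rho^2\mathrm{Id})$.

Under this centered law, $Z^+\xi$ is independent of $z$, and the third condition has probability at least $9/10$. The density of $z_I$ is
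$$|\det U_I|\,(2\pi\rho^2)^{-m/2}\exp\big(-\|U^{\mathsf T}z\|^2/(2\rho^2)\big).$$
For a uniform point of the box $\prod_{i\in I}[-\rho/a_i,\rho/a_i]$, the mean of $\|U^{\mathsf T}z\|^2$ is at most $m\rho^2/3$, and the mean of $\|Z^+z\|^2$ is at most $\frac43\cdot10^{-3}$. Hence at least half of the box satisfies both $\|U^{\mathsf T}z\|^2\le m\rho^2$ and $\|Z^+z\|\le1/10$. Integrating the density over this part and using (2.9),
$$\mathbb P(\mathcal B_I\mid\mathcal F)\ge c^m\frac{|\det U_I|}{\prod_{i\in I}a_i}\ge c^m(16e)^{-m/2}.\tag{2.11}$$

*The null vector on $\mathcal B_I$.* The vector $z-\xi$ lies in the range of $Z$, so $w=v+VZ^+(z-\xi)$ satisfies $\widetilde Xw=z$. Therefore $v_I=\pm w/\|w\|$. Since $\|w\|\ge1$, we get $|\langle\tilde x_i,v_I\rangle|\le\rho/a_i$ for $i\in I$.

We can also write $w=w'+w''$ with $\|w'\|_\infty\le\alpha$ and $\|w''\|\le10^{-3/2}+1/5<1/4$. Whenever $|w_j|>2\alpha$ we have $|w_j|\le2|w''_j|$, so these coordinates carry squared mass at most $1/4$. Thus $v_I$ is flat.

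*The weight on $\mathcal B_I$.* Because $U_I$ is invertible, so is $Z_{I^c}$. Any $q\in\mathbb R^d$ can be written as $q=Vq'+sw$, with $|s|=|\langle q,v\rangle|\le\|q\|$ and $\widetilde X_{I^c}q=Z_{I^c}q'$. Substituting this in
$$x^{\mathsf T}R_Ix=\sup_q\big\{2\langle x,q\rangle-\|\widetilde X_{I^c}q\|^2-\lambda\|q\|^2\big\}$$
gives $R_I\preceq V(Z_{I^c}^{\mathsf T}Z_{I^c})^{-1}V^{\mathsf T}+ww^{\mathsf T}/\lambda$. Put $P=U_IU_I^{\mathsf T}$. Letting the parameter in (2.4) tend to zero gives $P^{-1}=\mathrm{Id}+Z_I(Z_{I^c}^{\mathsf T}Z_{I^c})^{-1}Z_I^{\mathsf T}$. Hence
$$\widetilde X_IR_I\widetilde X_I^{\mathsf T}\preceq P^{-1}+z_Iz_I^{\mathsf T}/\lambda.$$
With $D=\operatorname{diag}(a_i)_{i\in I}$ we have $\|Dz_I\|^2\le m\rho^2\le\lambda$, so the rank-one term costs at most a factor of two. By Hadamard's inequality and (2.9),
$$\Phi_{I,I}(a)\le2\det(\mathrm{Id}+DP^{-1}D)=\frac{2\det(P+D^2)}{\det P}\le\frac{2^{m+1}\prod_{i\in I}a_i^2}{\pi(I)}\le C^m.$$

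On $\mathcal B_I$, the term $(I,a)$ of $\mathcal W(\widetilde X)$ is therefore at least $C^{-2m}\prod_{i\in I}a_i^2$. Together with (2.10) and (2.11), this proves (2.8). ∎

### 2.2 Proof of Theorem 2.1 when $N=d+1$

For $m=2$ the variables $\ell_j^{-2}$ need not be integrable, so Step 1 breaks down. We use a nonlinear version of Theorem 2.2 in the plane. Its proof is a continuous form of the chain argument for the Littlewood–Offord problem, which goes back to Erdős [7].

**Lemma 2.8.** *There is a universal $c_*>0$ with the following property. Let $p_1,\dots,p_N\in\mathbb R^2$ satisfy $\sum_lp_lp_l^{\mathsf T}=\mathrm{Id}$. Let $F:\mathbb R^N\to\mathbb R^2$ be $C^1$ with $\|\partial_lF-p_l\|\le\beta_l$ everywhere, where $\sum_l\beta_l^2\le c_*$. Then $\mathbb P\{\|F(y)\|\le h\}\le Ch^2$ for every regular $y$ and $h>0$.*

*Proof.* We first prove a claim. Let $y$ be regular and let $w$ be a unit vector with nonnegative entries. Then $y$ can be realized together with a variable $\omega$ so that, given $\omega$, the vector $y$ lies in a set totally ordered by coordinatewise comparison, and $\langle w,y\rangle$ has density at most $B(\omega)$, where $\mathbb EB\le e^2$.

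If some $w_l>1/2$, let $\omega$ consist of the other coordinates and take $B=2$. Otherwise, write $y_l=q_l(g_l)$ with $g$ standard Gaussian and $q_l$ increasing. The density bound gives $q_l(b)-q_l(a)\ge\int_a^b\varphi$ for $a<b$, where $\varphi$ is the standard normal density. Decompose $g=\omega+sw$ with $\omega\perp w$. Given $\omega$, each $y_l$ is nondecreasing in $s$, and $\langle w,y\rangle$ increases at rate at least
$$\sum_lw_l^2\varphi(\omega_l+sw_l)\ge\frac1{\sqrt{2\pi}}\exp\Big(-\sum_lw_l^2\omega_l^2-s^2\sum_lw_l^4\Big)\ge\frac{\varphi(s)}B,$$
where $B=\exp(\sum_lw_l^2\omega_l^2)$. As $s$ has density $\varphi$, the conditional density of $\langle w,y\rangle$ is at most $B$. By Jensen's inequality,
$$\mathbb EB\le\mathbb E\exp\Big(\sum_lw_l^2g_l^2\Big)=\prod_l(1-2w_l^2)^{-1/2}\le e^2.$$
This proves the claim.

Now give index $l$ the weight $\|p_l\|^2$, so the total weight is two. Let $\delta=1/100$ and $c_*=\delta^2/8$. Discard the indices with $p_l=0$ or $\beta_l>\delta\|p_l\|$; they have weight at most $1/8$. By pigeonhole, there is a set $G_1$ of remaining indices, of weight at least $c$, whose directions $p_l/\|p_l\|$ lie within $\delta$ of a unit vector $\nu_1$.

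Since $\sum_l\langle p_l,\nu_1^\perp\rangle^2=1$, the remaining indices with $|\langle p_l,\nu_1^\perp\rangle|\ge\|p_l\|/2$ have weight at least $3/8$. Among them we find a set $G_2$ of weight at least $c$ whose directions lie within $\delta$ of a unit vector $\nu_2$ with $|\det(\nu_1,\nu_2)|\ge1/2$. The two sets are disjoint, and $\big\|\partial_lF-\|p_l\|\nu_k\big\|\le2\delta\|p_l\|$ for $l\in G_k$.

Apply the claim independently to $G_1$ and $G_2$, with $w_l$ proportional to $\|p_l\|$. Condition on the two variables $\omega$ and on the coordinates outside $G_1\cup G_2$. For two values $y,y'$ still possible, put $\Delta_k=\sum_{l\in G_k}\|p_l\|(y_l-y_l')$. The terms of each sum have a common sign, so
$$\|F(y)-F(y')\|\ge\|\Delta_1\nu_1+\Delta_2\nu_2\|-2\delta(|\Delta_1|+|\Delta_2|)\ge\tfrac13\max_k|\Delta_k|.$$
The event $\|F(y)\|\le h$ thus confines each of the independent sums $\sum_{l\in G_k}\|p_l\|y_l$ to an interval of length $6h$. Its conditional probability is at most $Ch^2B_1B_2$, with $B_1,B_2$ independent. Take expectations. ∎

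Let $v$ be a unit vector with $\|Xv\|=\sigma_{\min}(X)$. We show that for each $j$,
$$\mathbb E\big[v_j^2\,\mathbf 1\{\sigma_{\min}(X)\le t\}\big]\le Ct^2.\tag{2.12}$$
Summing over $j$ then gives $\mathbb P\{\sigma_{\min}(X)\le t\}\le Cdt^2\le C\varepsilon^2$, as required.

Condition on $Z=X^{(j)}$, write $y=y_j$, and let $P$ be the rank-two projection onto $\ker Z^{\mathsf T}$. Fix $c_0\le1/2$ with $9c_0^2\le c_*$.

Suppose first that $t\|Z^+\|_F\ge c_0$, and let $Q=t^2(ZZ^{\mathsf T}+t^2)^{-1}$. Then $\operatorname{tr}(Q-P)\ge c_0^2/2$. Hence $Q\succeq(c_0^2/2)Q'$, where $Q'=P+(Q-P)/\operatorname{tr}(Q-P)$ has trace three and spectrum in $[0,1]$. By (2.3) with parameter $t^2$,
$$v_j^2\,\mathbf 1\{\sigma_{\min}(X)\le t\}\le2t^2[(X^{\mathsf T}X+t^2)^{-1}]_{jj}\le\frac{Ct^2}{y^{\mathsf T}Q'y},$$
and Lemma 2.3 with $p=1$ applies.

Suppose now that $t\|Z^+\|_F<c_0$, and let $r(y)=(1+\|Z^+y\|^2)^{1/2}$. Write $Xv=v_jy+Zv'$. If $\|Xv\|\le t$, applying $P$ and $Z^+$ gives $|v_j|\|Py\|\le t$ and $\|v_jZ^+y+v'\|\le1/2$. The latter implies $1/2\le|v_j|r(y)\le3/2$. Therefore
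$$v_j^2\,\mathbf 1\{\sigma_{\min}(X)\le t\}\le\frac{9}{4r(y)^2}\mathbf 1\{\|Py\|\le2tr(y)\}.$$
Identify the range of $P$ with $\mathbb R^2$, and put $F_u(y)=Py-r(y)u$ for $u\in\mathbb R^2$. When $\|Py\|\le2tr(y)$, the set $\{u:\|F_u(y)\|\le t\}$ is a disc of radius $t/r(y)$ inside $\{\|u\|\le3t\}$. So
$$\frac{\pi t^2}{r(y)^2}\mathbf 1\{\|Py\|\le2tr(y)\}\le\int_{\|u\|\le3t}\mathbf 1\{\|F_u(y)\|\le t\}\,du.$$
Lemma 2.8 applies to each $F_u$ with $p_l=Pe_l$ and $\beta_l=3t\|Z^+e_l\|$. The right side thus has expectation at most $Ct^4$. This proves (2.12), and with it Theorem 2.1. ∎

## 3 The Leading Constant and the Square Case

The constant in (2.1) is unspecified. For identically distributed noise of unit variance, it can be taken arbitrarily close to one.

**Theorem 3.1.** *Let the noise coordinates in (1.1) be i.i.d. copies of a variable $\xi$ with mean zero, variance one and a bounded density. For each $\delta\in(0,1)$ there is $n_0$, depending only on $\delta$ and the law of $\xi$, such that for $N-d\ge n_0$ and all $\mu_1,\dots,\mu_N$,*
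$$\mathbb P\big\{\sigma_{\min}(X_N)\ge(1-\delta)(\sqrt N-\sqrt d)\big\}\ge1-\delta.$$
*In particular, $\mathbb E\sigma_{\min}(X_N)\ge(1-\delta)^2(\sqrt N-\sqrt d)$.*

The error is relative, and $N-d$ may grow arbitrarily slowly compared with $N$. By the Bai–Yin law [1], the constant one cannot be increased, even when all $\mu_i$ vanish.

It remains to explain the hypothesis $N>d$. For square regular matrices, $\mathbb P\{\sigma_{\min}\le t\}\le Cdt$ [19, Observation 2], whereas (2.2) would give $C\sqrt d\,t$. A simple example shows that the weaker bound is the true one.

**Proposition 3.2.** *For $d\ge2$ and $0<t\le1/d$, there is a regular $d\times d$ matrix $X$ with $\mathbb P\{\sigma_{\min}(X)\le2t\}\ge dt/e$.*

### 3.1 Proof of Theorem 3.1

We split the columns into blocks, in the spirit of [13], and compare each block with a Gaussian matrix.

First we recall why (1.3) holds, following [12]. Let $G$ be standard Gaussian and $M$ fixed. The likelihood ratio of the singular values of $M+G$ against those of $G$ is proportional to $\mathbb E_{O,O'}\exp\langle M,O\Sigma O'\rangle$. Here $O,O'$ are Haar orthogonal and $\Sigma$ is the rectangular diagonal matrix of singular values. This function is even and convex in each singular value, hence nondecreasing. The singular values of $G$ are positively associated [6], so $\sigma_{\min}(M+G)$ stochastically dominates $\sigma_{\min}(G)$. The centered bound [21, Section 7.3] now gives (1.3).

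The comparison uses the following theorem.

**Theorem 3.3** (Spectrum universality, Brailovskaya and van Handel [2]). *Let $H=H_0+\sum_iH_i$ be a self-adjoint $p\times p$ matrix, where $H_0$ is fixed and the $H_i$ are independent, centered and self-adjoint, with $\|H_i\|\le R$. Let $H'$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\mathbb E(H-H_0)^2\|$ and $\sigma_*^2=\sup_{\|a\|=\|b\|=1}\mathbb E|\langle a,(H-H_0)b\rangle|^2$. For $u\ge0$, with probability at least $1-pe^{-u}$, the spectra of $H$ and $H'$ are within Hausdorff distance*
$$C\big(\sigma_*u^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big).$$

In the rest of this proof, constants may depend on the law of $\xi$. Let $X=X_N$, $n=N-d$ and $b(k)=(\sqrt{n+k}-\sqrt k)^{-2}$, so that $4k/n^2\le b(k)\le4(n+k)/n^2$. Fix a large integer $\Lambda$. If $d\le2\Lambda n$, use a single block of columns. Otherwise, partition the columns into blocks with sizes in $[\Lambda n,2\Lambda n]$. In both cases,
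$$\sum_Bb(|B|)\le(1+1/\Lambda)\,b(d).\tag{3.1}$$

For a block $B$ of size $k$, let $X^B$ consist of its columns. Let the rows of $P\in\mathbb R^{(n+k)\times N}$ be an orthonormal basis of the orthogonal complement of the other columns, and put $s_B=\sigma_{\min}(PX^B)$. Every $v$ satisfies $\|Xv\|\ge s_B\|v_B\|$, so
$$\sigma_{\min}(X)^{-2}\le\sum_Bs_B^{-2}.\tag{3.2}$$
We claim that for each fixed $\eta\in(0,1)$ and all large $n$, uniformly in $N$, $B$ and the $\mu_i$,
$$\mathbb P\big\{s_B<\sqrt{n+k}-\sqrt k-5\eta\sqrt n\big\}\le n^{-4}.\tag{3.3}$$

Condition on the other columns, which fixes $P$. As in [18], we absorb the large noise entries into the mean. Let $\varsigma^2$ be the variance of $\xi$ given $|\xi|\le R$. Let $E$ be the $N\times k$ matrix with independent symmetric entries $\pm\varsigma$ wherever the noise in $X^B$ exceeds $R$ in absolute value, and zeros elsewhere. As $R\to\infty$, we have $\varsigma\to1$, and the sub-Gaussian norm of the i.i.d. entries of $E$ tends to zero. By a standard net argument on the spheres of $\mathbb R^{n+k}$ and $\mathbb R^k$, we can fix $R$, depending only on $\eta,\Lambda$ and the law of $\xi$, so that $|\varsigma-1|\le\eta$ and
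$$\mathbb P\{\|PE\|>\eta\sqrt n\}\le2e^{-n}.$$

Now condition on the positions and values of the large entries. The entries of $X^B+E$ are independent, have variance $\varsigma^2$, and lie within $2R$ of their means. The Gaussian model of $Y=P(X^B+E)$ is therefore $Y'=\mathbb EY+\varsigma G$, where $G$ is standard Gaussian of size $(n+k)\times k$. By (1.3), with probability at least $1-e^{-\eta^2n/8}$,
$$\sigma_{\min}(Y')\ge\sqrt{n+k}-\sqrt k-2\eta\sqrt n.$$

Append the rows of $\eta\sqrt n\,\mathrm{Id}_k$ to $Y$ and to $Y'$, and let $H,H'$ be the self-adjoint dilations of the resulting matrices. Their positive eigenvalues are $(\sigma_i^2+\eta^2n)^{1/2}$, where the $\sigma_i$ are the singular values of $Y$ and $Y'$ respectively. Theorem 3.3 applies with dimension $n+3k$, summands of norm at most $2R$, $\sigma\le\varsigma\sqrt{n+k}$ and $\sigma_*\le2\varsigma$.

For $u=6\log n$ the resulting distance is $O(n^{1/3}\log^{2/3}n)$, which is less than $\eta\sqrt n$ for large $n$. The least positive eigenvalue of $H$ is at least $\eta\sqrt n$, so it lies within $\eta\sqrt n$ of a *positive* eigenvalue of $H'$. Hence $\sigma_{\min}(Y)\ge\sigma_{\min}(Y')-2\eta\sqrt n$. Since $s_B\ge\sigma_{\min}(Y)-\|PE\|$, a union bound proves (3.3).

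As $k\le2\Lambda n$, we have $\sqrt{n+k}-\sqrt k\ge c\sqrt{n/\Lambda}$. Taking $\eta$ small in terms of $\Lambda$, (3.3) gives
$$\mathbb P\{s_B^{-2}>(1+1/\Lambda)b(k)\}\le n^{-4}.$$
The negative second moment identity also gives $s_B^{-2}\le\sum_{j\in B}\ell_j^{-2}$. By Lemma 2.3 with $p=2$, this sum has $L^2$ norm at most $Ck/n\le Cn\,b(k)$. So by Cauchy–Schwarz,
$$\mathbb E\big(s_B^{-2}-(1+1/\Lambda)b(k)\big)_+\le Cb(k)/n.$$
Summing over the blocks, and using (3.1) and (3.2),
$$\mathbb E\big(\sigma_{\min}(X)^{-2}-(1+1/\Lambda)^2b(d)\big)_+\le Cb(d)/n.$$
Since $b(d)=(\sqrt N-\sqrt d)^{-2}$, the theorem follows from Markov's inequality on taking $\Lambda$ large and then $n$ large. ∎

### 3.2 Proof of Proposition 3.2

Let $L=d+d/t$. Take the off-diagonal entries uniform on $[0,1]$, and the diagonal entries uniform on $[0,t]\cup[L,L+1-t]$. With probability $dt(1-t)^{d-1}\ge dt/e$, exactly one diagonal entry lies in $[0,t]$. On this event, after relabeling,
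$$X=\begin{bmatrix}a&p^{\mathsf T}\\q&X'\end{bmatrix},\qquad0\le a\le t,\qquad\|p\|,\|q\|\le\sqrt d,\qquad\sigma_{\min}(X')\ge L-d=d/t.$$
The vector $v=(1,-(X')^{-1}q)$ has norm at least one, and $\|Xv\|=|a-p^{\mathsf T}(X')^{-1}q|\le2t$. ∎

## References

[1] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 21, 1993.

[2] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024. arXiv:2201.05142.

[3] Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 27, 2005.

[4] M. Dabagia and M. Fernandez. The smallest singular value of inhomogenous random rectangular matrices. *arXiv:2408.14389*, 2024.

[5] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

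[6] R. L. Dykstra and J. E. Hewett. Positive dependence of the roots of a Wishart matrix. *Ann. Statist.*, 6(1):235–238, 1978.

[7] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

[8] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

[9] X. Hu, Z. Song, and X. Wu. Least singular values of Gaussian matrices with deterministic shifts. *arXiv:2610.27008*, 2026.

[10] M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.*, 66, 1956.

[11] G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.*, 145, 2021.

[12] M. D. Perlman and I. Olkin. Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.*, 8(6):1326–1341, 1980.

[13] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

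[14] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.

[15] I. Z. Ruzsa. Diameter of sets and measure of sumsets. *Monatsh. Math.*, 112, 1991.

[16] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28(2):446–476, 2006.

[17] T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. *Ann. Probab.*, 38:2023–2065, 2010.

[18] K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. *arXiv:1409.7975*, 2014.

[19] K. Tikhomirov. Invertibility via distance for non-centered random matrices with continuous distributions. *arXiv:1707.09656*, 2017.

[20] S. Tu. On the smallest singular value of non-centered Gaussian designs. Note, 2020.

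[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] S. Wen, C. E. Häggblom, and X. Yang. Universality of smallest singular values of random row submatrices and phase retrieval problems. *arXiv:2611.06736*, 2026.

[23] F. Yang. The smallest singular value of deformed random rectangular matrices. *arXiv:1702.04050*, 2017.
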